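# Recurrence and Transience of MMD Descent: The Limits of Adaptive Lengthscales and (De)-regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent on the maximum mean discrepancy (MMD) transports a source distribution towards a target. Two modifications, an adaptive lengthscale and (de)-regularization (DrMMD), have global convergence guarantees under conditions on the entire trajectory. We show that these conditions cannot be removed, even when the source, target and kernel are all Gaussian.

Take source $\mathcal N(0,\sigma^2\mathrm{Id})$, target $\mathcal N(0,\mathrm{Id})$ and limiting lengthscale $\ell$, with $\sigma^2>1+\ell^2$. In dimension $d\ge3$, a positive fraction of the mass escapes to infinity under every lengthscale schedule, so the MMD does not tend to zero. For $d=2$, the MMD decays at best logarithmically. Along the DrMMD flow, the Kullback–Leibler (KL) divergence grows polynomially for every regularization parameter. These failures also occur arbitrarily close to the target.

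For targets without symmetry, we prove a dichotomy. If $d\le2$, a fixed amount of mass reaches the target from every source with bounded density. If $d\ge3$, a wide or distant source loses almost all of its mass.

## 1 Introduction

A common approach to sampling and generative modelling is to move a distribution $\mathbb P_0$ so as to reduce its discrepancy from a target $\mathbb Q$. The MMD (Gretton et al., 2012) is a convenient choice because its Wasserstein gradient can be estimated from samples (Arbel et al., 2019). However, the objective is not geodesically convex, and in experiments particles often drift away from the support of the target (Glaser et al., 2021).

The thesis of Chen (2026) analyses two remedies. The first, due to Kang et al. (2026), decreases the kernel lengthscale towards a limit $\ell>0$. The MMD then tends to zero, provided that a gradient-dominance inequality holds at every iterate (Chen, 2026, Theorem 5.2). The second, due to Chen et al. (2025), replaces the MMD by the DrMMD. For targets satisfying a Poincaré inequality, the KL divergence then decays exponentially up to a small barrier, provided that the density ratio stays uniformly regular (Chen, 2026, Corollary 4.16). The thesis names the removal of the first condition as an open direction.

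Guarantees without such conditions are available for other kernels. Boufadène and Vialard (2025) treat the Coulomb kernel, and Chizat et al. (2026) prove local convergence to smooth positive targets for Riesz kernels on the torus. On the negative side, Rosenzweig et al. (2026) rule out global Polyak–Łojasiewicz inequalities and uniform rates for energy kernels. Those obstructions concern uniformity over initializations, and do not exclude the convergence of each trajectory. Logarajah et al. (2026) note that limiting stationarity does not control the escape of weighted particles, and that the escaping configurations need not arise along a flow. This leaves a basic question:

> *Do adaptive lengthscales or (de)-regularization make Gaussian-kernel MMD descent converge, at least from one Gaussian to another?*

### 1.1 Contributions

We answer this question negatively and identify the dimension at which the behaviour changes. Write $S_t$ for the sum of the first $t$ step sizes.

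1. **Adaptive lengthscales.** For rotation-invariant data with a sufficiently heavy source tail, no schedule converges when $d\ge3$. For $d=2$, no schedule converges faster than logarithmically (Theorem 3.3).
2. **(De)-regularization.** The same conclusions hold for DrMMD with any regularization bounded away from zero. The KL divergence tends to infinity, so there is no finite barrier (Theorem 4.1).
3. **General targets.** For full-dimensional compactly supported targets and their Gaussian smoothings, MMD descent is recurrent if $d\le2$ and transient if $d\ge3$ (Theorem 5.2). No symmetry is assumed.

| Scheme | Under trajectory conditions | Gaussian source and target, $\sigma^2>1+\ell^2$ |
|---|---|---|
| Adaptive lengthscale, $d\ge3$ | $\mathrm{MMD}\to0$ | $\mathrm{MMD}\ge c$ |
| Adaptive lengthscale, $d=2$ | $\mathrm{MMD}\to0$ | $\mathrm{MMD}\ge c/(\log S_t\sqrt{\log\log S_t})$ |
| DrMMD flow, $d\ge3$ | $\limsup\mathrm{KL}=\mathcal O(\lambda^r)$ | $\mathrm{KL}\ge c\,t^{2/(d+2)}$ |
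| DrMMD flow, $d=2$ | $\limsup\mathrm{KL}=\mathcal O(\lambda^r)$ | $\mathrm{KL}\ge c\,t^{1/2}(\log t)^{-5/2}$ |

*Table 1: The conditional guarantees of Chen (2026) and the lower bounds proved here.*

## 2 Background

We write $B_R=\{|x|\le R\}$ and $\hat x=x/|x|$. A measure is *radial* if it is invariant under orthogonal maps. All initial distributions have finite second moment.

**MMD descent.** Let $k_\ell(x)=\exp(-|x|^2/2\ell^2)$, with reproducing kernel Hilbert space $\mathcal H$. The mean embedding of $\mathbb P$ is $m_{\mathbb P}=k_\ell*\mathbb P$, and $\mathrm{MMD}_\ell(\mathbb P,\mathbb Q)=\|m_{\mathbb P}-m_{\mathbb Q}\|_{\mathcal H}$. Given lengthscales $\ell_t$ and step sizes $\gamma_t$, MMD descent is

$$\mathbb P_{t+1}=(\mathrm{Id}-\gamma_t\nabla f_t)_\#\mathbb P_t,\qquad f_t=k_{\ell_t}*(\mathbb P_t-\mathbb Q),\qquad S_t=\sum_{i<t}\gamma_i. \tag{1}$$

**DrMMD descent.** Fix $\ell$ and let $\Sigma_{\mathbb Q}h=k_\ell*(h\mathbb Q)$ be the covariance operator on $\mathcal H$. Given $\lambda_t>0$, DrMMD descent is

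$$\mathbb P_{t+1}=\big(\mathrm{Id}-\gamma_t(1+\lambda_t)\nabla h_t\big)_\#\mathbb P_t,\qquad h_t=2(\Sigma_{\mathbb Q}+\lambda_t\mathrm{Id})^{-1}(m_{\mathbb P_t}-m_{\mathbb Q}). \tag{2}$$

The DrMMD flow is its continuous-time limit with $\lambda$ fixed.

**The porous medium equation outside a hole.** Far from the target, only the short-range repulsion between particles remains. At large scales this repulsion behaves like the porous medium equation $\partial_tp=\Delta(p^2)$ (Oelschläger, 1990; Lions and Mas-Gallic, 2001), and the target resembles an absorbing hole.

For that equation, the integral of $p$ against a harmonic function vanishing on the hole is conserved. Positive mass survives when $d\ge3$ (Brändle et al., 2007), and the mass decays like $1/\log t$ when $d=2$ (Gilding and Goncerzewicz, 2007). We take the harmonic test functions from this literature. The entropy and commutator estimates of Appendix B adapt those used to derive the porous medium limit. Our proofs do not pass to that limit: they concern (1) and (2) themselves.

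## 3 MMD Descent with Adaptive Lengthscale

In this section, we show that the tail of the source can defeat every schedule.

**Assumption 3.1 (Schedule).** The lengthscales satisfy $\ell_t\ge\ell$ and $\ell_t\to\ell>0$. The step sizes are positive and bounded, and $S_t\to\infty$.

**Assumption 3.2 (Tails).** The distributions $\mathbb P_0$ and $\mathbb Q$ are radial. There are $\tau,\sigma>0$ with $\sigma^2>\tau^2+\ell^2$ such that

$$\int e^{|x|^2/2\tau^2}\,\mathrm d\mathbb Q<\infty,\qquad \int e^{|x|^2/2\sigma^2}\,\mathrm d\mathbb P_0=\infty .$$

**Theorem 3.3 (Escape of mass).** *Suppose Assumptions 3.1 and 3.2 hold, and let $(\mathbb P_t)$ follow (1). There is $c>0$ such that the following hold for all large $t$.*

*(i) If $d\ge3$, then*

$$\mathbb P_t\big(|x|\ge c\sqrt{\log S_t}\big)\ge c,\qquad \mathrm{MMD}_\ell(\mathbb P_t,\mathbb Q)\ge c,$$

$$W_1(\mathbb P_t,\mathbb Q)\ge c\,S_t^{1/(d+2)},\qquad \mathrm{KL}(\mathbb P_t\|\mathbb Q)\ge c\,S_t^{2/(d+2)}.$$

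*(ii) If $d=2$, then*

$$\mathbb P_t\big(|x|\ge c\sqrt{\log S_t}\big)\ge \frac{c}{\log S_t},\qquad \mathrm{MMD}_\ell(\mathbb P_t,\mathbb Q)\ge \frac{c}{\log S_t\sqrt{\log\log S_t}},$$

$$W_1(\mathbb P_t,\mathbb Q)\ge \frac{c\,S_t^{1/4}}{(\log S_t)^{5/4}},\qquad \mathrm{KL}(\mathbb P_t\|\mathbb Q)\ge \frac{c\,S_t^{1/2}}{(\log S_t)^{5/2}}.$$

The proof is in Appendix A. Assumption 3.1 includes every schedule allowed in Theorem 5.2 of Chen (2026). The initial lengthscale may be arbitrarily large, and its decay arbitrarily slow. Assumption 3.2 involves only the limiting lengthscale. It holds for $\mathbb Q=\mathcal N(0,\mathrm{Id})$ and $\mathbb P_0=\mathcal N(0,\sigma^2\mathrm{Id})$ whenever $\sigma^2>1+\ell^2$. For $\ell=0.1$, any excess variance above one percent is enough.

**Remark 3.4 (Gradient dominance).** For this Gaussian pair and $d\ge3$, the conclusion of Theorem 5.2 of Chen (2026) fails. Its gradient-dominance condition is therefore violated for every admissible schedule and every constant. For $d=2$, reaching a small error $\delta$ requires at least $\exp\big(c\,\delta^{-1}/\sqrt{\log(1/\delta)}\big)$ iterations.

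**Remark 3.5 (No local convergence).** Assumption 3.2 also holds for

$$\mathbb Q=\mathcal N(0,\mathrm{Id}),\qquad \mathbb P_0=(1-\epsilon)\,\mathbb Q+\epsilon\,\mathcal N(0,\sigma^2\mathrm{Id}), \tag{3}$$

for every $\epsilon\in(0,1]$. The two densities differ by $\mathcal O(\epsilon)$ in every Sobolev norm. Thus the analogue of the local theorem of Chizat et al. (2026) fails for Gaussian kernels on $\mathbb R^d$, $d\ge3$.

We briefly sketch the argument. At time $S$, the attraction of the target is $\mathcal O(1/S)$ outside a ball of radius of order $\sqrt{\log S}$. We test $\mathbb P_t$ against a slightly subharmonic function that vanishes on this growing ball. Mass inside the ball can only push the outside mass outwards, so we need no information about it. Repulsion within the outside mass gives a gain quadratic in that mass, while the attraction and the growth of the ball give linear losses. The tail condition ensures that the initial value of the test integral exceeds the total net loss.

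## 4 DrMMD Descent and Flow

DrMMD descent can be rewritten as MMD descent towards a reweighted target. The weight is bounded, so the attraction has the same Gaussian decay as before.

**Theorem 4.1 (Divergence of DrMMD in KL).** *Suppose Assumption 3.2 holds. Let $(\mathbb P_t)$ follow (2) with bounded step sizes, $S_t\to\infty$ and $\inf_t\lambda_t>0$. Then all conclusions of Theorem 3.3 hold. They also hold for the DrMMD flow with any $\lambda>0$, with $S_t$ replaced by $t$.*

The proof is in Appendix A.4. The theorem allows any adaptive rule for $\lambda_t$ with a positive floor, as used in the experiments of Chen (2026).

**Example 4.2 (Regularity at time zero is not enough).** Consider (3) with $1+\ell^2<\sigma^2<2$. The target is strongly log-concave and $\chi^2(\mathbb P_0\|\mathbb Q)=\mathcal O(\epsilon^2)$.

Let $q$ be the target density and $\mathcal T_{\mathbb Q}$ the kernel integral operator. Its eigenvalues decay geometrically, and its eigenfunctions multiplied by $\sqrt q$ are dilated Hermite functions (Rasmussen and Williams, 2006, Section 4.3.1). The function $(\mathrm d\mathbb P_0/\mathrm d\mathbb Q-1)\sqrt q$ is a difference of two centred Gaussians, so its Hermite coefficients also decay geometrically. Hence $\mathrm d\mathbb P_0/\mathrm d\mathbb Q-1\in\operatorname{Ran}(\mathcal T_{\mathbb Q}^r)$ for some $r>0$.

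The derivative and boundary conditions in Theorem 4.14 of Chen (2026) also hold at time zero, because $(\mathrm d\mathbb P_0/\mathrm d\mathbb Q)^2q$ has Gaussian decay. Nevertheless, $\mathrm{KL}(\mathbb P_t\|\mathbb Q)\to\infty$ for every $\epsilon\in(0,1]$, $\lambda>0$ and $d\ge2$.

## 5 Recurrence and Transience for General Targets

The mass that escapes in Theorem 3.3 may be very small, and the proof uses symmetry. We now remove the symmetry and show that almost all of the mass can be lost exactly when $d\ge3$.

**Assumption 5.1 (Target).** $\mathbb Q$ is the law of $Y+\tau Z$, where $Y$ is bounded, $Z$ is an independent standard Gaussian vector and $\tau\ge0$. Moreover, $\mathbb Q$ is not supported in a hyperplane.

This covers empirical distributions that span $\mathbb R^d$ affinely, and finite Gaussian mixtures with a common isotropic covariance.

**Theorem 5.2 (Dichotomy).** *Suppose Assumption 5.1 holds and fix $0<\ell\le\bar\ell$. There is $\bar\gamma=\bar\gamma(d,\ell,\bar\ell)>0$ such that the following hold for (1) whenever $\ell_t\in[\ell,\bar\ell]$, $\gamma_t\in(0,\bar\gamma]$ and $S_t\to\infty$. The constants do not depend on the sequences $(\ell_t)$ and $(\gamma_t)$.*

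*(i) **Recurrence.** If $d\le2$, there is $\epsilon>0$ such that, for every $\mathbb P_0$ with bounded density,*

$$\mathbb P_t(B_{1/\epsilon})>\epsilon\quad\text{for infinitely many }t.$$

*(ii) **Transience.** Let $d\ge3$ and $\beta=\frac{3}{4(d+2)}$. Fix a random vector $\xi$ with bounded density and finite second moment. Let $\mathbb P_0$ be the law of $a+\sigma\xi$, with $a\in\mathbb R^d$ and $\sigma\ge1$. There are $c,C>0$ such that, if $\Lambda=\sigma+|a|\ge C$, then for all $t$,*

$$\mathbb P_t\big(|x|\le(\Lambda+S_t)^\beta\big)\le C\Lambda^{-c},\qquad \mathrm{MMD}^2_\ell(\mathbb P_t,\mathbb Q)\ge\|m_{\mathbb Q}\|_{\mathcal H}^2-C\Lambda^{-c}.$$

The proof is in Appendix B. The threshold is the same as in Pólya's theorem on random walks, although the dynamics are deterministic. In part (i), $\epsilon$ does not depend on the width or location of the source.

**Remark 5.3 (What a large lengthscale can achieve).** The threshold for $\Lambda$ in part (ii) depends on $\bar\ell$. Starting from a larger lengthscale may therefore prevent the loss of most of the mass. Theorem 3.3 shows that it need not prevent the loss of some mass.

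**Remark 5.4 (Singular sources).** Part (i) fails without a density. In the plane, with a radial target, the uniform distribution on a circle of large radius $r$ expands forever. By Lemma A.1(c) its self-repulsion is at least $cr^{-2}$, which exceeds the attraction.

## 6 Conclusions and Future Work

For Gaussian kernels on $\mathbb R^d$, smoothness, strong log-concavity and a good initialization cannot replace the trajectory conditions in the existing guarantees. The obstruction is that mass repelled from the tail spreads polynomially fast, while the effective range of the target grows only logarithmically.

Several questions remain open.

- We do not prove full convergence for $d\le2$. The mass bound in Theorem 3.3(ii) has the order known for the porous medium equation, but we give no matching upper bound.
- For the target $\mathcal N(0,\mathrm{Id})$, we do not know what happens when $1<\sigma^2\le1+\ell^2$.
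- Our results concern the population dynamics. They do not cover a fixed number of particles as $t\to\infty$, Matérn kernels, or schedules with $\lambda_t\to0$.

## Appendix A: Proofs of Theorems 3.3 and 4.1

**Additional notation.** The positive constants $c,C$ may change from line to line. For a measure $\mu$ on $\{|x|\ge1\}$, put

$$\mu[j]=\mu(j\le|x|<j+1),\qquad G(\mu)=\sum_{j\ge1}j^{-2d}\mu[j]^2 .$$

### A.1 Self-repulsion of a radial measure

**Lemma A.1.** *Let $d\ge2$ and $0<\ell\le\bar\ell$. There are $c_0,C_0>0$, depending only on $d,\ell,\bar\ell$, with the following property. Let $D\ge1$, let $l\in[\ell,\bar\ell]$, and let $\mu$ be a radial measure of mass at most one on $\{|x|\ge D\}$. Put $v=-\nabla k_l*\mu$ and $\varphi(r)=(r+D)^{1-d}$. Then*

*(a) $\int\varphi(|x|)\,v\cdot\hat x\,\mathrm d\mu\ge(c_0D-C_0)\,G(\mu)$;*

*(b) $|x|^{-d}|v(x)|^2\le C_0\,G(\mu)$ for $|x|\ge1$;*

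*(c) $\int v\cdot\hat x\,\mathrm d\mu\ge c_0\sum_j j^{-d}\mu[j]^2$.*

*Proof.* Write $r=|x|$, $r'=|y|$, $z=r-r'$, $\omega=1-\hat x\cdot\hat y$ and $\vartheta=rr'/l^2$. Then $k_l(x-y)=e^{-z^2/2l^2}e^{-\vartheta\omega}$. For bounded $\psi$, symmetrization gives

$$2l^2\!\int\psi(|x|)\,v\cdot\hat x\,\mathrm d\mu=\iint\Big[(\psi(r)-\psi(r'))z+(\psi(r)r'+\psi(r')r)\,\omega\Big]k_l(x-y)\,\mathrm d\mu\,\mathrm d\mu .$$

Given the radii, $\omega$ has density proportional to $(\omega(2-\omega))^{(d-3)/2}$ on $(0,2)$. By Watson's lemma, for some $a_d>0$,

$$\mathbb E\,e^{-\vartheta\omega}=a_d\vartheta^{-\frac{d-1}2}\big(1+\mathcal O(\vartheta^{-1})\big),\qquad \mathbb E\,\omega e^{-\vartheta\omega}=\tfrac{d-1}2\,a_d\vartheta^{-\frac{d+1}2}\big(1+\mathcal O(\vartheta^{-1})\big). \tag{4}$$

These estimates are uniform for $\vartheta$ bounded away from zero. By positivity and continuity, the two correction factors are also bounded below there. The angular average of the integrand is therefore

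$$H=a_dl^{d+1}(rr')^{-\frac{d-1}2}e^{-z^2/2l^2}\left[\frac{\psi(r)-\psi(r')}{z}\,\frac{z^2}{l^2}\,E_0+\frac{d-1}2\Big(\frac{\psi(r)}r+\frac{\psi(r')}{r'}\Big)E_1\right],$$

where $E_0,E_1=1+\mathcal O(1/(rr'))$ and $E_0,E_1\ge c$.

For (c), take $\psi=1$. Then $H\ge0$, and $H\ge cj^{-d}$ when $r,r'\in[j,j+1)$.

For (a), take $\psi=\varphi$ and put $\rho=r+D$, $\rho'=r'+D$. The arithmetic–geometric mean inequality gives

$$\frac12\Big(\frac{\varphi(r)}r+\frac{\varphi(r')}{r'}\Big)\ge(\rho\rho')^{-d/2}\sqrt{\frac{\rho\rho'}{rr'}}\ge(\rho\rho')^{-d/2}\Big(1+\frac D{\sqrt{rr'}}\Big).$$

Let $\eta=\log(\rho/\rho')$, so that $|\eta|\le|z|/\sqrt{\rho\rho'}$ and $e^{|\eta|}\le1+|z|$. Using $\cosh b\le1+b^2e^{|b|}$,

$$-\frac{\varphi(r)-\varphi(r')}{z}=(\rho\rho')^{-d/2}\sum_{i=0}^{d-2}\cosh\!\Big(\big(i-\tfrac{d-2}2\big)\eta\Big)\le(d-1)(\rho\rho')^{-d/2}\Big(1+\frac{C(1+|z|)^{d+1}}{rr'}\Big).$$

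Set $W(r)=r^{-(d-1)/2}(r+D)^{-d/2}$. Since $1\le D\le\sqrt{rr'}$, we obtain

$$H\ge(d-1)a_dl^{d+1}\,W(r)W(r')\,e^{-z^2/2l^2}\left[1-\frac{z^2}{l^2}+\frac{D-C(1+|z|)^{d+3}}{\sqrt{rr'}}\right].$$

We integrate the three parts of the bracket separately. Note that $2^{-d/2}r^{-d}\le W(r)r^{-1/2}\le r^{-d}$ for $r\ge D$.

- The function $(1-z^2/l^2)e^{-z^2/2l^2}=-l^2\,(e^{-z^2/2l^2})''$ has nonnegative Fourier transform. Its contribution is nonnegative.
- Keeping only pairs in the same unit shell, the term with $D$ contributes at least $cD\,G(\mu)$.
- The last term has absolute value at most $C\sum_{i,j}e^{-c(i-j)^2}i^{-d}\mu[i]\,j^{-d}\mu[j]\le C\,G(\mu)$.

This proves (a).

For (b), use $|\nabla k_l|\le Ck_{\sqrt2\,l}$ and the first estimate in (4). For $j\le|x|<j+1$,

$$j^{-d/2}|v(x)|\le C\sum_i j^{-d/2}(ij)^{-\frac{d-1}2}e^{-c(i-j)^2}\mu[i]\le C\sum_i e^{-c(i-j)^2/2}\,i^{-d}\mu[i].$$

The second inequality uses $d\ge2$ and $i/j\le1+|i-j|$. By Cauchy–Schwarz, the right side is at most $C\sqrt{G(\mu)}$. ∎

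### A.2 Escape from a Gaussian force field

**Proposition A.2.** *Fix $d\ge2$, $0<\ell\le\bar\ell$, positive numbers $\bar\gamma,A,s$, and $\kappa\in(0,1)$. There is $R_*$, depending only on these parameters, with the following property. Let $(\mathbb P_t)$ be radial probability measures satisfying*

$$\mathbb P_{t+1}=\big(\mathrm{Id}+\gamma_t(b_t-\nabla k_{\ell_t}*\mathbb P_t)\big)_\#\mathbb P_t,\qquad |b_t(x)|\le Ae^{-|x|^2/2s^2},$$

*where $\ell_t\in[\ell,\bar\ell]$ and $\gamma_t\in(0,\bar\gamma]$. Suppose that, for some $R_0\ge R_*$,*

$$\mathbb P_0(|x|>R_0+1)\ge e^{-\kappa R_0^2/2s^2}. \tag{5}$$

*Define*

$$T_t=e^{R_0^2/2s^2}+S_t,\qquad R_t=s\sqrt{2\log T_t},\qquad M_t=\mathbb P_t(|x|>R_t).$$

*Let $\theta_t=1$ if $d\ge3$, and $\theta_t=1/\log T_t$ if $d=2$. Then, whenever $S_t\ge C$,*

$$M_t\ge c\,\theta_t,\qquad \int|x|\,\mathrm d\mathbb P_t\ge c\,(\theta_t^{d+3}S_t)^{1/(d+2)}.$$

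*Here $c,C$ depend only on the fixed parameters, $R_0$ and $\int|x|\,\mathrm d\mathbb P_0$.*

*Proof.* Fix $D\ge\max\{1,\bar\gamma(\ell^{-1}+A)\}$ with $c_0D-C_0-2d\bar\gamma C_0\ge1$. Take $R_*\ge D$ large enough that $T_0\ge\max\{e,\bar\gamma\}$. In Steps One and Two, the constants do not depend on $R_0$.

With $\varphi$ as in Lemma A.1, define

$$\Psi_R(r)=(R+D)^{d-2}\int_R^{\max\{r,R\}}\varphi,\qquad w_R(r)=\Big(\frac{R+D}{r+D}\Big)^{d-2}.$$

For $r>R$, we have $\Psi_R=(1-w_R)/(d-2)$ if $d\ge3$, and $\Psi_R=\log\frac{r+D}{R+D}$ if $d=2$. In both cases $-\partial_R\Psi_R=w_R/(R+D)$.

Let $J_t=\int\Psi_{R_t}(|x|)\,\mathrm d\mathbb P_t$. Let $\mu_t$ be the restriction of $\mathbb P_t$ to $\{|x|>R_t\}$, and put $v_t=-\nabla k_{\ell_t}*\mu_t$.

*Step One: a single iteration.* Particles in $B_{R_t}$ contribute zero to $J_t$ and a nonnegative amount to $J_{t+1}$.

Now let $r=|x|>R_t$, and let $x'$ be the next position of $x$. For $y\in B_{R_t}$ we have $\hat x\cdot(x-y)\ge0$, so the mass in $B_{R_t}$ pushes $x$ outwards. Also $|b_t(x)|\le A/T_t$. Hence

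$$|x'|\ge x'\cdot\hat x\ge r+\delta,\qquad \delta=\gamma_t\big(v_t(x)\cdot\hat x-A/T_t\big),\qquad|\delta|\le D. \tag{6}$$

Since $|\varphi'|\le d\,r^{-d}$ on $[r-D,\infty)$,

$$\Psi_{R_t}(r+\delta)\ge(R_t+D)^{d-2}\int_{R_t}^{r+\delta}\varphi\ \ge\ \Psi_{R_t}(r)+(R_t+D)^{d-2}\big(\varphi(r)\delta-d\,r^{-d}\delta^2\big).$$

Moreover, $R_{t+1}/R_t\le1+\gamma_t/(2T_t\log T_t)$. The formula for $\partial_R\Psi_R$ then gives

$$\Psi_{R_{t+1}}(|x'|)\ge\Psi_{R_{t+1}}(r+\delta)\ge\Psi_{R_t}(r+\delta)-\frac{C\gamma_t\,w_{R_t}(r)}{T_t\log T_t}.$$

Integrate against $\mu_t$, using $\delta^2\le2\gamma_t^2(|v_t|^2+A^2/T_t^2)$ and $r^{-d}\le C\varphi(r)$. Lemma A.1(a), (b) and the choice of $D$ yield

$$J_{t+1}-J_t\ge\gamma_t\left[G(\mu_t)-\frac C{T_t}\int w_{R_t}(|x|)\Big(\frac1{|x|}+\frac1{\log T_t}\Big)\mathrm d\mu_t\right]. \tag{7}$$

*Step Two: summing the losses.* Split the integral in (7) at the radius $L=T_t^{\alpha}$, where $\alpha=(1-\kappa)/(4d+2)$.

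On $B_L$ the integrand is at most $2$, and Cauchy–Schwarz gives $\mu_t(B_L)^2\le L^{2d+1}G(\mu_t)$. Completing the square,

$$G(\mu_t)-\frac{C\mu_t(B_L)}{T_t}\ge-\frac{CL^{2d+1}}{T_t^2}=-C\,T_t^{-(3+\kappa)/2}.$$

Outside $B_L$, the integrand is at most $C\,\Psi_{R_t}/\log^2T_t$ if $R_*$ is large. For $d\ge3$, this holds because the integrand is at most $4R_t/L$ while $\Psi_{R_t}\ge c$. For $d=2$, it holds because the integrand is at most $C/\log T_t$ while $\Psi_{R_t}\ge c\log T_t$. Therefore

$$J_{t+1}\ge\Big(1-\frac{C\gamma_t}{T_t\log^2T_t}\Big)J_t-C\gamma_tT_t^{-(3+\kappa)/2}.$$

Since $T_{t+1}=T_t+\gamma_t\le2T_t$, comparison with integrals gives

$$\sum_t\frac{\gamma_t}{T_t\log^2T_t}\le\frac C{\log T_0},\qquad\sum_t\gamma_tT_t^{-(3+\kappa)/2}\le C\,T_0^{-(1+\kappa)/2}.$$

Thus $J_t\ge J_0/2-CT_0^{-(1+\kappa)/2}$ for large $R_*$. By (5), $J_0\ge cT_0^{-\kappa}/R_0$. As $\kappa<(1+\kappa)/2$ and $R_0=s\sqrt{2\log T_0}$, a further increase of $R_*$ gives $J_t\ge J_0/4$ for every $t$.

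*Step Three: the outside mass.* If $d\ge3$, then $\Psi_R\le1$, so $M_t\ge J_t\ge c$.

If $d=2$, then $\Psi_R(r)\le\log(1+r)$. Velocities are bounded, so $\int|x|\,\mathrm d\mathbb P_t\le CT_t$. Jensen's inequality gives

$$c\le J_t\le M_t\log(1+CT_t/M_t).$$

The right side increases with $M_t$, which excludes $M_t\le1/T_t$ for large $T_t$. Hence $M_t\ge c/\log(1+CT_t^2)$.

*Step Four: the first moment.* Let

$$I_t=\int(|x|-R_t)_+\,\mathrm d\mathbb P_t,\qquad N_t=I_t+R_t+A\sum_{i<t}\gamma_i/T_i .$$

By (6) and Lemma A.1(c), $N_{t+1}-N_t\ge c_0\gamma_t\sum_jj^{-d}\mu_t[j]^2$. By Markov's inequality, half of the mass of $\mu_t$ lies within radius $R_t+2I_t/M_t\le2N_t/M_t$. Cauchy–Schwarz then gives

$$N_{t+1}-N_t\ge c\,\gamma_tM_t^{d+3}N_t^{-d-1}.$$

By convexity, $N_t^{d+2}\ge c\sum_{i<t}\gamma_iM_i^{d+3}$. By Step Three, this is at least $c\,\theta_t^{d+3}S_t$ once $S_t\ge C$. Since $N_t-I_t=\mathcal O(\log T_t)$, the claim follows. ∎

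### A.3 Proof of Theorem 3.3

The iterates are radial because (1) commutes with orthogonal maps. Choose $\ell<\bar\ell<\tilde\ell$ with $s^2:=\tau^2+\tilde\ell^2<\sigma^2$, and choose $\kappa\in(s^2/\sigma^2,1)$.

For $l\in[\ell,\bar\ell]$ we have $|\nabla k_l|\le Ck_{\tilde\ell}$. Also, $|x-y|^2/\tilde\ell^2+|y|^2/\tau^2\ge|x|^2/s^2$. Hence

$$\int|\nabla k_l(x-y)|\,\mathrm d\mathbb Q(y)\le Ce^{-|x|^2/2s^2}\int e^{|y|^2/2\tau^2}\,\mathrm d\mathbb Q(y). \tag{8}$$

Pick $t_0$ such that $\ell_t\le\bar\ell$ for $t\ge t_0$. Before time $t_0$, all particles move by a bounded distance. If $\mathbb P_{t_0}$ violated (5) for all large $R_0$, then $\int e^{|x|^2/2\sigma^2}\mathrm d\mathbb P_0$ would be finite, because $\kappa/s^2>1/\sigma^2$. So Proposition A.2 applies from time $t_0$, with $b_t=\nabla k_{\ell_t}*\mathbb Q$. This proves the mass bounds.

The bounds on $W_1$ and KL follow from the first-moment bound, since

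$$W_1(\mathbb P_t,\mathbb Q)\ge\int|x|\,\mathrm d(\mathbb P_t-\mathbb Q),\qquad \mathrm{KL}(\mathbb P_t\|\mathbb Q)\ge\int\frac{|x|^2}{2\tau^2}\,\mathrm d\mathbb P_t-\log\int e^{|x|^2/2\tau^2}\,\mathrm d\mathbb Q .$$

For the MMD, take $\psi=(k_\ell*\mathbf 1_{B_\rho})/\int k_\ell$ with $2\rho\le R_t$. Then $0\le\psi\le1$ and $\|\psi\|^2_{\mathcal H}\le C\rho^d$. Gaussian tail bounds give $\int\psi\,\mathrm d\mathbb Q\ge1-Ce^{-c\rho^2}$, and $\psi\le Ce^{-c\rho^2}$ outside $B_{R_t}$. Therefore

$$\mathrm{MMD}_\ell(\mathbb P_t,\mathbb Q)\ge c\rho^{-d/2}\big(M_t-Ce^{-c\rho^2}\big).$$

Take $\rho$ to be a large constant if $d\ge3$, and a large multiple of $\sqrt{\log\log T_t}$ if $d=2$. ∎

### A.4 Proof of Theorem 4.1

The scheme (2) also preserves radial symmetry. The definition of $h_t$ gives

$$h_t=\frac2{\lambda_t}\,k_\ell*\big(\mathbb P_t-(1+h_t/2)\,\mathbb Q\big),\qquad\|h_t\|_\infty\le\|h_t\|_{\mathcal H}\le\frac4{\lambda_t}.$$

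So (2) has the form required in Proposition A.2, with step sizes $2\gamma_t(1+1/\lambda_t)$ and field $b_t=\nabla k_\ell*((1+h_t/2)\mathbb Q)$. Since $\inf_t\lambda_t>0$, these step sizes are comparable to $\gamma_t$, and (8) bounds $b_t$. The proof of Theorem 3.3 now applies with $t_0=0$.

For the flow, fix $\lambda$. The velocity $-(1+\lambda)\nabla h$ is bounded and Lipschitz in $x$. It is also Lipschitz in $\mathbb P$ with respect to $W_1$, since $\mathrm{MMD}_\ell\le W_1/\ell$. By the usual Grönwall argument, $n$ steps of size $t/n$ converge in $W_1$ to the flow at time $t$.

The constants in Proposition A.2 are uniform over bounded step sizes. The first-moment bound and the mass bound on a closed set therefore pass to the limit. The remaining bounds follow from these two as above. ∎

## Appendix B: Proof of Theorem 5.2

**Additional notation.** We write $\langle x\rangle=(1+|x|^2)^{1/2}$, and $\|\cdot\|$ for the norm of $L^2(\mathbb R^d)$. For a matrix, $|\cdot|$ is the Frobenius norm. Constants may depend on $d,\ell,\bar\ell$ and $\mathbb Q$. Dependence on the radius $R$ is shown by a subscript.

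### B.1 Auxiliary results

For $l\in[\ell,\bar\ell]$, write $k=k_l=g*g$, where $g(x)=(2/(\pi l^2))^{d/4}e^{-|x|^2/l^2}$. Let $\mu$ be a nonnegative measure of mass at most one, and put $u=g*\mu$. Integration by parts and Cauchy–Schwarz give

$$\int\Delta k*\mu\,\mathrm d\mu=-\|\nabla u\|^2,\qquad|\nabla k*\mu|\le C\min\{\|u\|,\|\nabla u\|\},\qquad|\nabla^2k*\mu|\le C\|\nabla u\|. \tag{9}$$

For $0\le p\le2$, we have

$$\|\langle x\rangle^{-p}u\|^2\asymp\big\|\langle x\rangle^{-p}\,\big((\langle\cdot\rangle^3g)*\mu\big)\big\|^2\asymp\sum_{i\in\mathbb Z^d}\langle i\rangle^{-2p}\mu\big(i+[0,1)^d\big)^2. \tag{10}$$

The lower bounds hold because both kernels are positive. The upper bounds follow from their Gaussian decay and Young's inequality on $\mathbb Z^d$.

Nash's inequality (Nash, 1958) states that $\|u\|\le C\|u\|_{L^1}^{2/(d+2)}\|\nabla u\|^{d/(d+2)}$. Together with (10) and Cauchy–Schwarz, it gives, for $L\ge1$,

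$$\|u\|\le C\|\nabla u\|^{\frac d{d+2}},\qquad\mu(B_L)\le C\big(L^{d+2}\|\nabla u\|^2\big)^{\frac d{2d+4}}. \tag{11}$$

**Lemma B.1 (Commutator).** *Let $\Phi\in C^2$ have bounded gradient and satisfy $|\nabla^2\Phi(x)|\le A\langle x\rangle^{-p}$, where $p\in\{0,2\}$. Then*

$$\left|\int\nabla\Phi\cdot(\nabla k*\mu)\,\mathrm d\mu+\frac12\int u^2\Delta\Phi\right|\le CA\,\|\langle x\rangle^{-p}u\|\,\|\nabla u\|.$$

*Proof.* The first integral equals $\iint\nabla u(z)\cdot\nabla\Phi(x)\,g(z-x)\,\mathrm d\mu(x)\,\mathrm dz$. Replacing $\nabla\Phi(x)$ by $\nabla\Phi(z)$ turns it into $\int u\nabla u\cdot\nabla\Phi=-\frac12\int u^2\Delta\Phi$. For the error, use $|\nabla\Phi(x)-\nabla\Phi(z)|\le CA\langle z\rangle^{-p}\langle x-z\rangle^3$, followed by Cauchy–Schwarz and (10). ∎

### B.2 Entropy dissipation outside an absorbing ball

Fix a radius $R$. From now on $k=k_{\ell_t}=g*g$, the measure $\mu_t$ is the restriction of $\mathbb P_t$ to $\{|x|>R\}$, and $u_t=g*\mu_t$. Put $q_t=k*\mathbb Q$.

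We take $\bar\gamma\le\ell^2/4$. Then $\gamma_t\nabla^2f_t$ has operator norm at most $1/2$, so $F_t=\mathrm{Id}-\gamma_t\nabla f_t$ is a bi-Lipschitz diffeomorphism. It moves each point by at most $2\gamma_t/\ell$.

**Lemma B.2 (Dissipation).** *Let $\bar\gamma$ be small enough, depending only on $d,\ell,\bar\ell$. For every sufficiently large $R$, there are $C_R$ and $0<\epsilon_R\le\min\{1/4,1/R\}$ with the following property. Suppose $\mathbb P_0$ has a bounded density $p_0$ and*

$$\mathbb P_t(B_{1/\epsilon_R})\le\epsilon_R\qquad\text{for all }t<n. \tag{12}$$

*(a) For $t<n$, we can write $f_t=k*\mu_t-V_t+k*\nu_t$. Here $\nu_t\ge0$ has mass $e_t$ with $\sum_{t<n}\gamma_te_t\le C_R$, and for $|x|>R$,*

$$\Delta V_t\ge c|x|^2q_t,\qquad-\hat x\cdot\nabla V_t\ge c|x|q_t,\qquad|\nabla^jV_t|\le C|x|^jq_t\quad(j=1,2). \tag{13}$$

*(b) With $N=2+\int|x|\,\mathrm d\mathbb P_0+S_n$,*

$$\sum_{t<n}\gamma_t\|\nabla u_t\|^2\le2(d+1)\log N+2\log_+\|p_0\|_\infty+C_R .$$

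*Proof.* *Step One: the ball $B_R$ is absorbing.* Write $\nabla k_l*\mathbb Q(x)=\alpha(x)(m(x)-x)$, where $\alpha=l^{-2}k_l*\mathbb Q$ and $m(x)$ is the mean of $\mathbb Q$ reweighted by $k_l(x-\cdot)$.

The reweighted measure has the same support as $\mathbb Q$. So $m(x)$ lies in the interior $U$ of the convex hull of that support. Conditioning on $Y$ also shows that

$$|m(x)|\le\theta|x|+(1-\theta)\|Y\|_\infty,\qquad\theta=\tau^2/(\tau^2+l^2)<1 .$$

Take $R>\|Y\|_\infty$, and let $K_0$ be the convex hull of all $m(x)$ with $x\in B_R$ and $l\in[\ell,\bar\ell]$. This is a compact subset of $U\cap\{|x|<R\}$. Choose $\eta>0$ with $K:=K_0+B_{2\eta}\subset U\cap B_R$, and $\alpha_0>0$ with $\alpha\ge\alpha_0$ on $B_R$ for all such $l$.

If $\epsilon_R$ is small, (12) gives $|\nabla k*\mathbb P_t|\le\alpha_0\eta$ on $B_R$. For $x\in B_R$ it follows that

$$F_t(x)=(1-\gamma_t\alpha(x))\,x+\gamma_t\alpha(x)\,y\qquad\text{for some }y\in K_0+B_\eta .$$

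Here $\gamma_t\alpha\le1$. A particle in $B_R$ therefore stays there, and its distance from $K_0+B_\eta$ is multiplied by at most $1-\gamma_t\alpha_0$ at each step. The step sizes that it spends in $B_R\setminus K$ sum to at most $C_R$.

Let $\nu_t=\mathbb P_t|_{B_R\setminus K}$. Averaging over particles gives $\sum_{t<n}\gamma_te_t\le C_R$.

*Step Two: the target dominates the absorbed mass.* Set $V_t=q_t-k*(\mathbb P_t|_K)$. The function $q_t$ is a mixture of Gaussians with a common variance and bounded centres. So (13) holds with $q_t$ in place of $V_t$ once $R$ is large.

Let $z\in K$ and $|x|>R$, and let $e$ be the direction of $x-z$. Then

$$\frac{q_t(x)}{k(x-z)}=\int\exp\Big(\frac{2(x-z)\cdot(y-z)-|y-z|^2}{2\ell_t^2}\Big)\mathrm d\mathbb Q(y)\ge\int_{e\cdot(y-z)>0}k_\ell(y-z)\,\mathrm d\mathbb Q(y).$$

The last integral is positive because $z\in U$. It is lower semicontinuous in $(e,z)$, which ranges over a compact set. Hence $k(x-z)\le C_Rq_t(x)$.

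Also $|\nabla^jk(x-z)|\le C|x|^jk(x-z)$ for $j=1,2$. Consequently $|\nabla^j(V_t-q_t)|\le C_R\epsilon_R|x|^jq_t$. Decreasing $\epsilon_R$ gives (13), with constants independent of $R$. This proves (a).

*Step Three: entropy.* Let $\mathcal E(p)=\int p\log p$. Since $-\log(1-b)\le b+b^2$ for $|b|\le1/2$, a change of variables gives

$$\mathcal E(F_{t\#}\mu_t)-\mathcal E(\mu_t)\le\int\big(\gamma_t\Delta f_t+\gamma_t^2|\nabla^2f_t|^2\big)\,\mathrm d\mu_t .$$

Insert the decomposition from (a). As $|x|^2q_t(x)\to0$ uniformly in $t$, (13) gives $3\bar\gamma|\nabla^2V_t|^2\le\Delta V_t$ outside $B_R$ for large $R$. Using (9), we get, for small $\bar\gamma$,

$$\mathcal E(F_{t\#}\mu_t)-\mathcal E(\mu_t)\le-\tfrac12\gamma_t\|\nabla u_t\|^2+C\gamma_te_t .$$

By Step One, $F_{t\#}\mu_t=\mu_{t+1}+\zeta_t$, where $\zeta_t$ is the mass that has just entered $B_R$. These two measures are carried by disjoint sets, so their entropies add. Summing over $t$,

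$$\tfrac12\sum_{t<n}\gamma_t\|\nabla u_t\|^2\le\mathcal E(\mu_0)-\mathcal E(\mu_n)-\sum_{t<n}\mathcal E(\zeta_t)+C_R .$$

Clearly $\mathcal E(\mu_0)\le\log_+\|p_0\|_\infty$. For the other terms, use $p\log p\ge p\log w-w$, valid for every $w>0$.

- The choice $w=N^{-d}e^{-|x|/N}$ gives $\mathcal E(\mu_n)\ge-d\log N-C$.
- Each $\zeta_t$ is supported in a shell of volume at most $C_R\gamma_t$, and the masses of the $\zeta_t$ sum to at most one. The choice $w=1/N$ on these shells gives $\sum_{t<n}\mathcal E(\zeta_t)\ge-\log N-C_R$.

This proves (b). ∎

In the rest of the proof, $\beta'=\frac7{8(d+2)}$.

### B.3 Recurrence

Let $d\le2$, and let $R$ be large, to be chosen independently of $\mathbb P_0$. We prove part (i) with $\epsilon=\epsilon_R$. Suppose it fails. Every iterate has bounded density, so after a shift of time we may assume that (12) holds for all $n$.

*Step One: a weighted Poincaré inequality.* For $r\ge1$, $r_0\in[1/2,1]$ and a unit vector $e$, Cauchy–Schwarz gives

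$$u(re)^2\le2u(r_0e)^2+2\int_{1/2}^r\rho^{1-d}\,\mathrm d\rho\int_0^\infty|\nabla u(\rho e)|^2\rho^{d-1}\,\mathrm d\rho .$$

Since $d\le2$, the integral $\int_1^\infty r^{d-4}\big(1+\int_{1/2}^r\rho^{1-d}\,\mathrm d\rho\big)\,\mathrm dr$ is finite. Integrating over $r$, $r_0$ and $e$ gives

$$\|\langle x\rangle^{-3/2}u\|^2\le C\int_{B_1}u^2+C\|\nabla u\|^2 .$$

The measure $\mu_t$ vanishes on $B_R$, so (10) yields

$$\|\langle x\rangle^{-2}u_t\|^2\le\frac CR\|\langle x\rangle^{-3/2}u_t\|^2\le\frac CR\big(\|\langle x\rangle^{-2}u_t\|^2+\|\nabla u_t\|^2\big).$$

For large $R$, this implies

$$\|\langle x\rangle^{-2}u_t\|\le CR^{-1/2}\|\nabla u_t\|. \tag{14}$$

*Step Two: the logarithmic moment grows slowly.* Let $\Phi=\log\langle x\rangle\ge0$. Then $|\nabla^2\Phi|\le C\langle x\rangle^{-2}$ and

$$\Delta\Phi=\big(d+(d-2)|x|^2\big)\langle x\rangle^{-4}\le2\langle x\rangle^{-4}.$$

Since $\mu_{t+1}\le F_{t\#}\mu_t$, Taylor's formula gives

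$$\int\Phi\,\mathrm d(\mu_{t+1}-\mu_t)\le\int\big(-\gamma_t\nabla\Phi\cdot\nabla f_t+C\gamma_t^2\langle x\rangle^{-2}|\nabla f_t|^2\big)\,\mathrm d\mu_t .$$

Insert the decomposition from Lemma B.2(a).

- By (13), the terms with $V_t$ are pointwise at most $-c\gamma_tq_t+C\gamma_t^2q_t^2$. This is nonpositive outside $B_R$ for large $R$.
- The terms with $\nu_t$ contribute at most $C\gamma_te_t$.
- By Lemma B.1, (9) and (14), the terms with $k*\mu_t$ contribute at most $C\gamma_tR^{-1/2}\|\nabla u_t\|^2$.

Lemma B.2(b) now gives, as $n\to\infty$,

$$\max_{m\le n}\int\Phi\,\mathrm d\mu_m\le C_1R^{-1/2}\log S_n+\mathcal O(1), \tag{15}$$

where $C_1$ depends on neither $R$ nor $\mathbb P_0$.

*Step Three: the mass must spread.* By Lemma B.2(b), some $m<n$ satisfies $\|\nabla u_m\|^2=\mathcal O(\log S_n/S_n)$. With $L=S_n^{\beta'}$, (11) gives $\mu_m(B_L)\to0$. The total mass of $\mu_m$ is at least $3/4$, so $\int\Phi\,\mathrm d\mu_m\ge\frac12\beta'\log S_n$ for large $n$. This contradicts (15) if $R$ is chosen with $C_1R^{-1/2}<\beta'/2$. ∎

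### B.4 Transience

Let $d\ge3$, and fix one radius $R$ admissible in Lemma B.2. Constants may now depend on $R$ and $\xi$, but not on $\Lambda$ or $n$. We take $\Lambda$ large throughout. Put

$$T_n=\Lambda+S_n,\qquad\pi_n=\mathbb P_n\big(|x|\le T_n^\beta\big).$$

We will show that (12) implies $\pi_n\le C\Lambda^{-c}$. For large $\Lambda$, this gives (12) with $n+1$ in place of $n$. Since (12) is vacuous for $n=0$, the bound then holds for every $n$.

Assume (12), and abbreviate $T=T_n$, $r=T^\beta$ and $L=T^{\beta'}$. Lemma B.2(b) gives

$$\sum_{t<n}\gamma_t\|\nabla u_t\|^2\le C\log T. \tag{16}$$

*Step One: an almost increasing quantity.* Mollify the subharmonic function $(1-(2/|x|)^{d-2})_+$ with a smooth probability density supported in $B_1$, and dilate the result by $r$. This gives a smooth function $\Phi$ with

$$0\le\Phi\le1,\qquad\Phi=0\text{ on }B_r,\qquad\Delta\Phi\ge0,\qquad1-\Phi\le Cr/|x|,\qquad|\nabla^j\Phi|\le Cr^{-j}\quad(j=1,2).$$

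Only particles with $|x|\ge r/2$ can change their value of $\Phi$ in one step. At these points, $\nabla f_t=\nabla k*\mu_t+\mathcal O(e^{-cr^2})$. Taylor's formula, Lemma B.1 with $p=0$, and (9) give

$$\int\Phi\,\mathrm d(\mathbb P_{t+1}-\mathbb P_t)\ge-C\gamma_t\big(r^{-2}\|u_t\|\,\|\nabla u_t\|+e^{-cr^2}\big).$$

By (11), (16) and Hölder's inequality,

$$\sum_{t<n}\gamma_t\|u_t\|\,\|\nabla u_t\|\le C\sum_{t<n}\gamma_t\|\nabla u_t\|^{\frac{2(d+1)}{d+2}}\le CT^{\frac1{d+2}}\log T.$$

Now $2\beta>1/(d+2)$ and $\beta<\beta'$. For every $m\le n$, it follows that

$$\pi_n\le1-\int\Phi\,\mathrm d\mathbb P_n\le1-\int\Phi\,\mathrm d\mathbb P_m+CT^{-c}\le\mathbb P_m(B_L)+CT^{-c}. \tag{17}$$

*Step Two: the case $T<4\Lambda$.* Take $m=0$, and note that $L\le\sqrt\Lambda$. If $\sigma\ge\Lambda^{3/4}$, the density bound gives $\mathbb P_0(B_L)\le C\Lambda^{-d/4}$. Otherwise, $a+\sigma\xi\in B_L$ forces $\sigma|\xi|\ge\Lambda/2$, and Markov's inequality gives $\mathbb P_0(B_L)\le C\Lambda^{-1/4}$. In both cases, (17) gives $\pi_n\le C\Lambda^{-c}$.

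*Step Three: the case $T\ge4\Lambda$.* The indices $m$ with $T_m\le T/2$ are smaller than $n$, and their step sizes sum to at least $T/4$. By (16), one of them satisfies $\|\nabla u_m\|^2\le C\log T/T$.

For this index, (11) gives $\mu_m(B_L)\le CT^{-c}$. Also $\mathbb P_m(B_R)\le\pi_m$. Hence (17) yields

$$\pi_n\le\pi_m+CT_n^{-c},\qquad T_m\le T_n/2 .$$

Condition (12) holds with $m$ in place of $n$, so we may repeat this step until Step Two applies. The errors are bounded by a geometric series:

$$\pi_n\le C\sum_{j\ge0}(2^j\Lambda)^{-c}\le C\Lambda^{-c}.$$

This closes the induction. Finally,

$$\mathrm{MMD}_\ell^2(\mathbb P_n,\mathbb Q)\ge\|m_{\mathbb Q}\|^2_{\mathcal H}-2\int k_\ell*\mathbb Q\,\mathrm d\mathbb P_n\ge\|m_{\mathbb Q}\|^2_{\mathcal H}-2\pi_n-2\sup_{|x|\ge\Lambda^\beta}k_\ell*\mathbb Q(x),$$

and the last two terms are $\mathcal O(\Lambda^{-c})$. ∎
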